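\documentclass{siamart}
\usepackage{amssymb}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\tr}{\operatorname{tr}}

\title{Lower Bounds for Double Sweep Helmholtz Solvers with Locally Computed Transmission Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A double sweep Schwarz method solves the Helmholtz equation in one iteration if it uses exact Dirichlet-to-Neumann operators, which depend on the whole exterior medium. We study what can be achieved, without a coarse space, when the transmission conditions are arbitrary functions of the medium within a distance of $r$ subdomains.

Consider $J$ subdomains and one mode of longitudinal wavenumber $\xi$, in a layered medium whose squared wavenumber varies by at most $V\le\xi^2$. For separable conditions that are stationary and translation invariant up to period $r$, we show that the optimal worst-case number of double sweeps needed to halve the error, with the best Krylov acceleration, is of order $1+N$, where $N=\min\{J/r,V/\xi\}$. One of three explicit media, all reflectionless and uniformly stable for this mode, always gives the lower bound.

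If the separable conditions may also change freely with position and iteration, we obtain lower bounds of order $N/\log J$ without acceleration and $(N/\log J)^{1/3}$ with it. At the matrix level we drop separability instead: for a fixed cross section, each fixed stationary, translation invariant local rule needs a number of iterations at least proportional to $J$ in some periodic medium of arbitrarily small contrast, with a constant that depends on the rule and the medium.
\end{abstract}

\section{Introduction}

Many successful preconditioners for the Helmholtz equation pass through a sequence of subdomains, first forward and then backward. Gander and Zhang \cite{GZ} related the main methods of this type to one algorithm, the {\it double sweep optimized Schwarz method} (DOSM), which goes back to Nataf and Nier, see \cite{NN}. They proved that DOSM converges in one double sweep if each subdomain uses the exact {\it Dirichlet-to-Neumann} (DtN) operator on its left interface \cite[Section 6]{GZ}. This operator depends on all the medium to the left. Absorbing boundary conditions and {\it perfectly matched layers} (PMLs) use only the medium near the interface, and in the layered test problems of \cite[Section 10]{GZ} such a local approximation leads to iteration numbers that grow with the contrast and with the number of subdomains. One may hope that a better local approximation, optimized or learned from a patch of several subdomains, would remove this growth.

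Our purpose is to give lower bounds that apply to all such approximations at once. After explaining the obstruction informally, we treat layered media and separable conditions, i.e. conditions that do not couple tangential modes. If the rule that produces the conditions is stationary and translation invariant, we find the optimal iteration number for one mode up to absolute constants (\Cref{cor:sharp}). We then show that polynomial growth remains if the rule depends on position and iteration (\Cref{thm:general}). Finally we treat invariant rules with arbitrary transmission matrices at the discrete level, for a fixed cross section (\Cref{thm:matrix}). We never assume that the conditions are absorbing, bounded, or continuous functions of the medium.

\section{Underlying obstruction}

For one tangential mode, a sweep passes one number across each interface. When this number travels through a slab of material, it is multiplied by a scalar. If the conditions are computed locally and the slabs are separated by homogeneous margins, this scalar does not depend on the other slabs. The product over several slabs is then independent of their order.

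The true wave is propagated by $2\times2$ transfer matrices, and these do not commute. We will construct slabs $\mathsf A$ and $\mathsf B$ for which the sequences
\[
  \mathsf X=\mathsf{AAAABBBB}\qquad\text{and}\qquad \mathsf Y=\mathsf{ABABABAB}
\]
have transfer matrices $I$ and $-I$. Both are transparent, but the second changes the sign of the wave. A sweep cannot have the correct phase for both, and we will see that each further iteration repairs the error only over a bounded number of such sequences.

\section{The Helmholtz equation and the algorithm}

In a waveguide $(0,1)\times\Omega'$ we consider $(\Delta+k^2+q(x))u=0$. We call the layered medium $q$ {\it admissible} if it is piecewise constant and $0\le q\le V$. We fix an eigenfunction of the negative Laplacian on $\Omega'$ with eigenvalue $k^2-\xi^2$, and assume that $\xi>0$ and $0<V\le\xi^2$. In one dimension, $\xi=k$. If this mode enters from the left with amplitude one, its coefficient solves
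\begin{equation}\label{eq:ode}
  u''+(\xi^2+q)u=0\ \text{ in }(0,1),\qquad
  u'(0)+\I\xi u(0)=2\I\xi,\qquad u'(1)-\I\xi u(1)=0 .
\end{equation}

Let $H=1/J$ and $I_j=((j-1)H,jH)$. The subdomain $\Omega_j\subset(0,1)$ is $I_j$ enlarged by a fixed $\delta\in[0,H/2]$ on both sides. A transmission operator has the form $Q\partial_n+P$. We assume that $Q$ and $P$ are {\it separable}, i.e. functions of the tangential Laplacian, so that they act on our mode as complex numbers. In layered media this holds for Robin, Ventcell and Pad\'e conditions, for PMLs, and for the DtN operator of any layered model of the exterior.

DOSM starts from $u_j^{(0)}=0$. Its $n$-th iteration solves the differential equation on the subdomains as follows.
\begin{enumerate}
\item Forward sweep: for $j=1,\dots,J-1$, compute $u_j^{(n-1/2)}$ with left transmission data taken from $u_{j-1}^{(n-1/2)}$ and right data from $u_{j+1}^{(n-1)}$.
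\item Backward sweep: for $j=J,\dots,1$, compute $u_j^{(n)}$ with left data from $u_{j-1}^{(n-1/2)}$ and right data from $u_{j+1}^{(n)}$.
\end{enumerate}
At $x=0$ and $x=1$ the boundary conditions of \cref{eq:ode} are used. We set $u^{(n)}=u_j^{(n)}$ on $I_j$ and
\[
  \K_n:=\operatorname{span}\{u^{(1)},\dots,u^{(n)}\}.
\]
For a stationary iteration, $\K_n$ is the $n$-th Krylov space of the preconditioned problem. A lower bound on the distance from $u$ to $\K_n$ therefore applies to GMRES and to every other polynomial acceleration with zero initial guess.

\begin{definition}\label{def:range}
The transmission conditions have {\it range} $r\ge1$ if the numbers $Q,P$ used by $\Omega_j$ are functions of $j$, of the number of the sweep, and of the restriction of $q$ to $I_{j-r}\cup\dots\cup I_{j+r}$, and if all subdomain problems are uniquely solvable for all admissible $q$.

They are called {\it invariant} if, in addition, they depend on the sweep only through its direction and, for $r<j\le J-r$, on $j$ only through $j \bmod r$, with $q$ read in coordinates centered at $I_j$.
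\end{definition}

These functions may depend in any way on $J,r,k,\xi,V$ and $\delta$. Our bounds involve
\[
  N:=\min\{J/r,\;V/\xi\}.
\]
Until \Cref{sec:matrix}, $\|\cdot\|$ denotes the $L^2(0,1)$ norm for functions and the spectral norm for matrices, and $C,c>0$ are absolute constants, which we have not tried to optimize.

\section{Sweeping in heterogeneous media}

The difficulties caused by layered media were demonstrated in \cite{GZ,GZrestr}. The closest analysis we know is that of \cite{GZacta}, where Fourier techniques are applied to many subdomains and layered media for specific conditions, such as Robin conditions and PMLs. The sensitivity of sweeping methods to reflections is also discussed in \cite{Taus}. For smooth nontrapping media, a fixed overlapping decomposition and PML conditions, upper bounds in terms of rays are proved in \cite{GGGLS}.

One remedy is to use information from the whole exterior. This is done by the hierarchical matrix recursion of \cite{EYH}, and by the DtN operators of a stratified background in \cite{PHL}; see \cite{HLP} for learned approximations of such operators. These constructions are not local in the sense of \Cref{def:range}. The works just mentioned study particular conditions, and we know of no earlier lower bound for all locally computed ones.

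Several of our ingredients come from elsewhere. Phase errors are a familiar cause of failure of Helmholtz solvers, see e.g. \cite{EG}. The phase produced by noncommuting lossless multilayers is known in optics \cite{MS}, and encoding Boolean products by noncommuting matrices is the idea behind \cite{Bar}. In \Cref{sec:general} we adapt the sign rank argument of Forster \cite{For}. The density statement in the first step of \Cref{sec:matrix} is essentially due to Goldsheid and Margulis \cite{GM}.

\section{Reflectionless media}\label{sec:media}

The {\it transfer matrix} of an interval maps the vector $(v,v'/\xi)^T$ at its left end to the same vector at its right end, for all solutions of $v''+(\xi^2+q)v=0$. A layer of thickness $x$ and index $\nu\ge1$, i.e. with $\xi^2+q=\nu^2\xi^2$, has the transfer matrix
\begin{equation}\label{eq:layer}
  \begin{bmatrix}\cos\nu\xi x&\nu^{-1}\sin\nu\xi x\\-\nu\sin\nu\xi x&\cos\nu\xi x\end{bmatrix},
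\end{equation}
whose norm is at most $\nu$. For the background $\nu=1$ this is a rotation, denoted by $O(\xi x)$.

\begin{lemma}\label{lem:slab}
Let $G\in\mathrm{SL}_2(\R)$ with $\|G\|\le4$, and let $\ell\ge100\,\xi/V$. Then there is an admissible medium on $(0,\ell)$ with transfer matrix $G$, such that the transfer matrices of all intervals $(0,x)$, $x\le\ell$, have norm at most $6$.
\end{lemma}

\begin{proof}
We write $G=O(\theta_1)\operatorname{diag}(\sigma,1/\sigma)O(\theta_2)$ with $1\le\sigma\le4$ and $0\le\theta_2<2\pi$. Let $\epsilon=V/(3\xi^2)\le1/3$ and $l=\lceil2/\epsilon\rceil\le7\xi^2/V$. All indices in $[1,1+\epsilon]$ are admissible.

By \cref{eq:layer}, a layer of index $\nu$ and thickness $\pi/(2\nu\xi)$, followed by background of thickness $\pi/(2\xi)$, has the matrix $-\operatorname{diag}(\nu,1/\nu)$. We take $\nu=\sigma^{1/(2l)}$, which is admissible because $(1+\epsilon)^{2l}\ge5$. Then $2l$ such pairs form a mirror with matrix $\operatorname{diag}(\sigma,1/\sigma)$ and thickness at most $2\pi l/\xi$.

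A plate of index $\nu'$ and thickness $2\pi l/(\nu'\xi)$ has the matrix $I$. As $\nu'$ runs through $[1,1+\epsilon]$, its thickness covers an interval of length at least $2\pi/\xi$.

We now place background of thickness $\theta_2/\xi$, then the mirror, then the plate. This takes a length of at most $(2\pi+4\pi l)/\xi\le\ell$. We fill the rest with background, and choose $\nu'$ such that this last piece has the matrix $O(\theta_1)$. The partial transfer matrices have norm at most $4(1+\epsilon)\le6$.
\end{proof}

Let $p_0$ be the smallest multiple of $r$ with $p_0\ge2(r+1)+100J\xi/V$. A {\it slab} is a medium on $p_0$ consecutive intervals $I_j$ which vanishes on the first and the last $r+1$ of them. These margins only contribute rotations, so by \Cref{lem:slab} every $G\in\mathrm{SL}_2(\R)$ with $\|G\|\le4$ is the transfer matrix of a slab. Let $\mathsf E$, $\mathsf A$, $\mathsf B$ be slabs obtained in this way for the matrices $I$ and
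\[
  G_{\mathsf A}=\frac1{\sqrt2}\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad
  G_{\mathsf B}=\frac1{\sqrt2}\begin{bmatrix}1&\gamma\\-1/\gamma&1\end{bmatrix},\qquad
  \gamma+\frac1\gamma=2+2\sqrt2 .
\]
The Frobenius norm of $G_{\mathsf B}$ is $2+\sqrt2<4$. We have $\tr G_{\mathsf A}=\tr G_{\mathsf B}=\sqrt2$ and $\tr(G_{\mathsf B}G_{\mathsf A})=-\sqrt2$, so that
\begin{equation}\label{eq:four}
  G_{\mathsf A}^4=G_{\mathsf B}^4=(G_{\mathsf B}G_{\mathsf A})^4=-I .
\end{equation}

A {\it cell} consists of eight slabs, and thus of $p=8p_0$ intervals. By \cref{eq:four}, the cells $\mathsf X=\mathsf{AAAABBBB}$ and $\mathsf Y=\mathsf{ABABABAB}$ have the matrices $I$ and $-I$. For $a,b\in\{0,1\}$, let $\mathsf Y_{ab}$ be obtained from $\mathsf Y$ by replacing every $\mathsf A$ with $\mathsf E$ if $a=0$, and every $\mathsf B$ with $\mathsf E$ if $b=0$. Its matrix is $h_{ab}I$, where
\begin{equation}\label{eq:h}
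  (h_{ab})=\begin{bmatrix}1&-1\\-1&-1\end{bmatrix}.
\end{equation}
Our media consist of $M=\lfloor J/p\rfloor$ such cells, followed by background. Since $p_0\le5r+100J\xi/V$, the length of a cell satisfies
\begin{equation}\label{eq:length}
  pH\le840/N .
\end{equation}

\begin{lemma}\label{lem:stable}
For each of these media, the solution of \cref{eq:ode} satisfies $u(0)=1$, $u'(0)=\I\xi$ and $c\le|u|\le C$ on $[0,1]$. The Green's function of \cref{eq:ode} is bounded by $C/\xi$.
\end{lemma}

\begin{proof}
The transfer matrix $G(x)$ of $(0,x)$ equals $\pm I$ at the end of each cell. Hence it is bounded by an absolute constant, and $G(1)$ is a rotation. Rotations have the eigenvector $(1,\I)^T$, so $(u,u'/\xi)^T=G(x)(1,\I)^T$ satisfies both boundary conditions. This bounds $u$ and $u'/\xi$ from above, and the conserved flux $\operatorname{Im}(\bar uu'/\xi)=1$ then bounds $|u|$ from below. The functions $\bar u$ and $u$ satisfy the homogeneous left and right boundary conditions, respectively, and have Wronskian $2\I\xi$. This gives uniqueness and the bound on the Green's function.
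\end{proof}

For the mode under consideration, these media thus reflect nothing and are, up to a constant, as stable as the background.

\section{Invariant transmission conditions}

\subsection{Lower bound}

In local coordinates, the two solves on an interior subdomain have the form
\begin{equation}\label{eq:rec}
\begin{aligned}
  u_j^{(n-1/2)}&=E_jB_j\,u_{j-1}^{(n-1/2)}+\mathcal R_j\,u_{j+1}^{(n-1)},\\
  u_j^{(n)}&=\mathcal R_j'\,u_{j-1}^{(n-1/2)}+E_j'B_j'\,u_{j+1}^{(n)} .
\end{aligned}
\end{equation}
Here $B_j$ evaluates the left transmission data of the forward sweep, and $E_j$ solves the subdomain problem with these left data and zero right data. The operators $B_j'$ and $E_j'$ do the same for the right data of the backward sweep, and $\mathcal R_j$, $\mathcal R_j'$ give the contributions of the remaining data. The data lie in $\C^m$ with $m=1$, but we allow any $m$ for later use.

Suppose that \cref{eq:rec} holds for $j_0\le j\le j_1$, with operators of period $\pi_0$ in $j$. We define the $m\times m$ matrices
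\begin{equation}\label{eq:mult}
  c_j=B_{j+1}E_j,\quad c_j'=B_{j-1}'E_j',\quad
  t=c_{j+\pi_0-1}\cdots c_j,\quad t'=c_j'\cdots c_{j+\pi_0-1}' ,
\end{equation}
and call $t,t'$ the {\it sweep multipliers}. Their characteristic polynomials $\chi_t,\chi_{t'}$ do not depend on $j$. Let $(Sv)_j=v_{j+\pi_0}$ be the shift by one period.

\begin{lemma}\label{lem:filter}
Suppose that the solution satisfies $u_{j+\pi_0}=\mu u_j$ in this periodic region, with $|\mu|=1$. Let $\Phi$ and $\Psi$ be polynomials of degree at most $d$, divisible by $\chi_t$ and $\chi_{t'}$ respectively, with $|\Phi|,|\Psi|\le1$ on the unit circle and $\Phi(\mu)=\Psi(1/\mu)=1$. Then every $v\in\K_n$ satisfies
\[
  \|u-v\|^2\ge\sum_{j\in\mathcal J_n}\|u\|_{L^2(I_j)}^2,\qquad
  \mathcal J_n:=[\,j_0+n(d\pi_0+1),\;j_1-n(d\pi_0+1)\,].
\]
\end{lemma}

\begin{proof}
We extend all sequences by zero and set $\Theta_n=\Phi(S)^n\Psi(S^{-1})^n$. We first show by induction that $\Theta_nu^{(n)}$ vanishes on $\mathcal J_n$. This is clear for $n=0$. Assume it for $n-1$, and write $\mathcal J_{n-1}=[i_0,i_1]$.

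The shifts in $\Theta_{n-1}$ move $\mathcal J_{n-1}$ within the periodic region, so we can apply $\Theta_{n-1}$ to the first line of \cref{eq:rec}. For $w=\Theta_{n-1}u^{(n-1/2)}$ and $\lambda_j=B_jw_{j-1}$ we obtain
\[
  w_j=E_j\lambda_j,\qquad\lambda_{j+1}=c_j\lambda_j,\qquad i_0\le j\le i_1-1 .
\]
By the Cayley--Hamilton theorem, $(\Phi(S)w)_j=0$ for $i_0\le j\le i_1-1-d\pi_0$. The second line of \cref{eq:rec} now shows that $z=\Phi(S)\Theta_{n-1}u^{(n)}$ satisfies $z_j=E_j'B_j'z_{j+1}$ for $i_0+1\le j\le i_1-d\pi_0$. The same argument in the backward direction gives $\Psi(S^{-1})z=0$ on $\mathcal J_n$, which completes the induction.

For $\nu<n$, the shifts in $\Theta_{n-\nu}$ move $\mathcal J_n$ within $\mathcal J_\nu$. Hence $\Theta_nv$ vanishes on $\mathcal J_n$ for all $v\in\K_n$. On the other hand $\Theta_nu=u$ on $\mathcal J_n$, so $\Theta_n(u-v)=u$ there. Since $S$ acts on the glued functions as a unitary operator of $L^2(\R)$, we have $\|\Theta_n\|\le1$, and the result follows.
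\end{proof}

\begin{theorem}\label{thm:lower}
For any invariant transmission conditions of range $r$, one of the three media $\mathsf{XXXX}\dots$, $\mathsf{YYYY}\dots$ and $\mathsf{XYXY}\dots$ satisfies
\[
  \min_{v\in\K_n}\|u-v\|^2\ge\Big(1-\frac{Cn}{N}\Big)\|u\|^2\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
We may assume that $N$ exceeds a large constant, since otherwise the bound is trivial. As periodic region we take the cells $2,\dots,M-1$.

The numbers $c_j$ and $c_j'$ depend only on $j\bmod r$ and on the medium in $I_{j-r-1}\cup\dots\cup I_{j+r+1}$. Because of the margins, their products over a slab depend only on the type of that slab. The cells $\mathsf X$ and $\mathsf Y$ contain the same slabs, so they have the same scalar multipliers $t,t'$. The data for \Cref{lem:filter} are therefore as follows:
\[
\begin{array}{c|ccc}
 \text{medium}&\text{period }\pi_0&\mu&\text{sweep multipliers}\\\hline
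 \mathsf{XXXX}\dots&p&1&t,\ t'\\
 \mathsf{YYYY}\dots&p&-1&t,\ t'\\
 \mathsf{XYXY}\dots&2p&-1&t^2,\ t'^2
\end{array}
\]
Let $W=\{z\ne0:|\arg z|<\pi/4\}$. We claim that in some row both multipliers $\tau$ satisfy $\mu\tau\notin W$. If this fails in the first two rows, then one of $t,t'$ lies in $W$ and the other in $-W$. In that case $-t^2$ and $-t'^2$ have negative real parts, and the third row has the property. We fix such a row.

For $\operatorname{Re}\zeta\le0$, consider
\[
  \phi_\zeta(z)=\frac{(z-\zeta)(1-\zeta z)}{(1-\zeta)^2},\qquad
  \phi_\zeta(\zeta)=0,\quad\phi_\zeta(1)=1 .
\]
For $|z|=1$ the numerator has modulus $|1+\zeta^2-2\zeta\operatorname{Re}z|$. This is a convex function of $\operatorname{Re}z$, and hence at most $\max|1\pm\zeta|^2=|1-\zeta|^2$. Thus $|\phi_\zeta|\le1$ on the unit circle.

If $\mu\tau\notin W$, then $\operatorname{Re}(\mu\tau)\le0$ or $\operatorname{Re}\tau^2\le0$. Accordingly $\phi_{\mu\tau}(\mu z)$ or $\phi_{\tau^2}(z^2)$ vanishes at $\tau$, equals one at $\mu=1/\mu$, and is bounded by one on the circle. So \Cref{lem:filter} applies with $d=4$. At most $3p+2n(8p+1)\le21np$ intervals lie outside $\mathcal J_n$, and by \cref{eq:length} their total length is at most $Cn/N$. We conclude with the bounds $c\le|u|\le C$ of \Cref{lem:stable}.
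\end{proof}

\subsection{Conditions that attain the bound}

Each of the two terms in $N$ is attained by a simple choice of conditions.

\begin{theorem}\label{thm:upper}
Let $\delta=0$.
\begin{itemize}
\item[$1^\circ$] There are invariant conditions of range $r$ such that $u\in\K_{\lceil J/r\rceil}$ for every admissible medium.
\item[$2^\circ$] With the condition $\partial_n-\I\xi$ on all interfaces, every admissible medium satisfies $\min_{v\in\K_n}\|u-v\|\le8e^{5V/\xi}\,2^{-n}\|u\|$.
\end{itemize}
\end{theorem}

\begin{proof}
For $1^\circ$, we restart the exact DtN construction of \cite{GZ} after every $r$ subdomains. We group the subdomains into blocks of $r$. In each block, let $w$ solve the differential equation with $w=1$ and $w'=-\I\xi$ at the left end. Then $\operatorname{Im}(\bar ww')=-\xi$, so $P_j:=(w'/w)((j-1)H)$ is defined and has negative imaginary part. In both sweeps, $\Omega_j$ uses $\partial_n+P_j$ on the left and $\partial_n-\I\xi$ on the right. If $v$ solves a subdomain problem with zero data, its constant flux $\operatorname{Im}(\bar vv')$ is nonpositive at the left end and equals $\xi|v|^2$ at the right end. Hence $v=0$, and the subdomain problems are well-posed. The same argument applies to \cref{eq:ode}.

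Let $T$ be the error propagation operator, acting on tuples of solutions of the differential equation on the subdomains. The left datum of such a solution $v$ is $(w'v-wv')/w$, and the numerator is constant in $x$. In a forward sweep, all left data in a block are therefore determined by the first one, which is zero in the first block. The backward sweep is determined by the left data, so $\operatorname{rank}T\le\lceil J/r\rceil-1$.

If $Te=e$, the forward and backward solves have the same data and coincide. The jump of $e$ at each interface then satisfies both homogeneous transmission conditions. Since $P_j\ne\I\xi$, the functions $e$ and $e'$ are continuous, and so $e=0$. Thus $(I-T)^{-1}$ exists, and it is a polynomial in $T$ of degree at most $\operatorname{rank}T$. Claim $1^\circ$ follows from $u=(I-T)^{-1}u^{(1)}$ and $T^\nu u^{(1)}=u^{(\nu+1)}-u^{(\nu)}$.

For $2^\circ$, we use the amplitudes $v_\pm=(v\pm v'/(\I\xi))/2$, which satisfy
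\[
  v_\pm'=\pm\I\xi v_\pm\pm\frac{\I q}{2\xi}(v_++v_-).
\]
The flux $|v_+|^2-|v_-|^2$ is constant, and $\max|v_\pm|$ grows at most by the factor $e^{Vx/\xi}$ over a distance $x$ in either direction. The conditions on $\Omega_j$ prescribe $v_+=\lambda_j$ at the left end and $v_-=\mu_j$ at the right end. We write the outgoing amplitudes as $\tau_j\lambda_j+\rho_j'\mu_j$ on the right and $\rho_j\lambda_j+\tau_j'\mu_j$ on the left. By flux conservation this map is unitary, so $|\rho_j|=|\rho_j'|$ and $|\tau_j|=|\tau_j'|\le1$. Expressing $\lambda_j$ by the two amplitudes at the right end shows that $\tau_j\ne0$ and
\[
  (1+|\rho_j|)/|\tau_j|\le e^{VH/\xi}.
\]

The data of the formal series $U(z)=\sum_{\nu\ge0}z^\nu(u^{(\nu+1)}-u^{(\nu)})$ are the unique formal solution of
\[
  \lambda_{j+1}=\tau_j\lambda_j+z\rho_j'\mu_j,\qquad
  \mu_{j-1}=\rho_j\lambda_j+\tau_j'\mu_j,\qquad j=1,\dots,J,
\]
with $\lambda_1=1$ and $\mu_J=0$. Solving the same equations from right to left, starting with $\tilde\lambda_{J+1}=1$ and $\tilde\mu_J=0$, gives polynomials $\tilde\lambda_j(z)$, $\tilde\mu_j(z)$. By uniqueness they are the data of $\tilde U(z):=\tilde\lambda_1(z)U(z)$. Hence $\tilde U$ is a polynomial in $z$, and its coefficient of $z^\nu$ lies in $\K_{\nu+1}$.

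For $|z|=2$, each step to the left increases the maximum of the two amplitudes at most by the factor
\[
  (1+|\rho_j|)(1+2|\rho_j|)/|\tau_j|\le e^{3VH/\xi}.
\]
Thus $|\tilde U(z)|\le2e^{4V/\xi}$ for all $x$. By Cauchy's estimate, the sum of the first $n$ coefficients differs from $\tilde U(1)$ by at most $4e^{4V/\xi}2^{-n}$. Finally, $\tilde U(1)=\tilde\lambda_1(1)u$ is the global solution with amplitudes $(1,0)$ at $x=1$. Its flux is one, so its modulus is at least $1/(|v_+|+|v_-|)\ge e^{-V/\xi}/2$. Dividing the two estimates gives $2^\circ$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $n^*$ be the least $n$ for which some overlap and some invariant conditions of range $r$ give $\min_{v\in\K_n}\|u-v\|\le\frac12\|u\|$ in \cref{eq:ode} for all admissible media. Then
\[
  c\,(1+N)\le n^*\le C\,(1+N).
\]
\end{corollary}

\begin{proof}
The lower bound follows from \Cref{thm:lower} and $n^*\ge1$. For the upper bound we take the better of the two choices in \Cref{thm:upper}.
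\end{proof}

\begin{example}
Let $V=\alpha k^2$ with contrast $\alpha\le1$. In one dimension, $N=\min\{J/r,\alpha k\}$. On the unit square with Dirichlet walls, oblique modes are harder. The positive values $\xi^2=k^2-\pi^2l^2$ decrease in steps of at most $2\pi k+\pi^2$, so for $10/k\le\alpha\le1/2$ one of them lies in $[V,2V]$. For this mode, $N\ge\min\{J/r,k\sqrt{\alpha/2}\}$. With fixed contrast, $J$ proportional to $k$, and conditions that see $O(\log k)$ subdomains, at least of order $k/\log k$ double sweeps are needed.
\end{example}

\section{Conditions that depend on position and iteration}\label{sec:general}

Without invariance there are no sweep multipliers. We use instead the media $\mathsf Y_{a_1b_1}\dots\mathsf Y_{a_Mb_M}$ with $a,b\in\{0,1\}^M$. By \cref{eq:h}, the values of the solution form Hadamard matrices in $(a,b)$, whereas we will see that the values of the iterates form matrices of low rank. We need the following result.

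\begin{lemma}[Forster \cite{For}]\label{lem:forster}
Consider a finite set of at least $R$ vectors in $\R^R$, any $R$ of which are linearly independent. Then there is an invertible matrix $F$ such that the average of $(Fx)(Fx)^T/|Fx|^2$ over the set equals $I/R$.
\end{lemma}

\begin{theorem}\label{thm:general}
Let the transmission conditions have range $r$, and fix $s\ge1$ of the indices $1,\dots,n$. Suppose that for every medium $\mathsf Y_{a_1b_1}\dots\mathsf Y_{a_Mb_M}$ some linear combination $v$ of the corresponding $s$ iterates satisfies $\|u-v\|_{L^\infty}<1/2$. The coefficients may depend on the whole medium. Then
\[
  n\,s^2\log(J+1)\ge cN .
\]
\end{theorem}

The case $s=1$ covers the plain iteration, and $s=n$ covers all of $\K_n$.

\begin{proof}
Let $L=\lfloor M/(2s)\rfloor$. By \cref{eq:length}, it suffices to show that $L\le Csn\log(J+1)$, and we may assume $L\ge1$. For $i=1,\dots,2s$, let $x_i$ be the right end of cell number $iL$. Then
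\[
  y_i(a,b):=u(x_i)=\prod_{l\le iL}h_{a_lb_l}\in\{-1,1\}.
\]
Let $U(a,b)\in\C^{2s\times s}$ contain the left limits of the $s$ iterates at these points.

By the {\it rank} of a function of $(a,b)$ we mean the least number of terms $f(a)g(b)$ of which it is the sum. We expand the iterates by repeated substitution in \cref{eq:rec}, where the operators now depend on the sweep. One sweep turns a bound $K$ for the number of terms per subdomain into the bound $JK+1$. Each term is a local solution multiplied by a product of scalars, and each scalar is a transmission datum of a local solution on a neighboring subdomain. Because of the margins, each of these factors depends on at most one slab, and hence on at most one bit. The entries of $U$ therefore have rank at most $K:=(J+1)^{2n}$.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $U$. By assumption $y^T\Pi y<s/2\le\frac12\tr\Pi$. We have $\eta(\eta I+UU^*)^{-1}\to\Pi$ as $\eta\downarrow0$, and there are finitely many media. For a small fixed $\eta>0$, the real positive definite matrices $Z:=\operatorname{Re}\operatorname{adj}(\eta I+UU^*)$ thus satisfy
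\begin{equation}\label{eq:Z}
  y^TZy<\tfrac12\tr Z\qquad\text{for all }(a,b).
\end{equation}
Expanding the minors in the adjugate, we can write
\[
  Z_{ii'}(a,b)=\varphi(a)^T\,\Gamma_{ii'}\,\psi(b),\qquad\varphi(a),\psi(b)\in\R^R,
\]
with constant matrices $\Gamma_{ii'}=\Gamma_{i'i}$ and $R\le8s^2(2s)!\,(sK^2+1)^{2s}$. In particular $\log R\le Csn\log(J+1)$. If $2^M<R$, we are done.

Otherwise we perturb the vectors $\varphi(a)$ and $\psi(b)$ into general position, which preserves \cref{eq:Z} and positive definiteness. We then apply \Cref{lem:forster} to both families and absorb the linear maps into the $\Gamma_{ii'}$. Normalizing the vectors only multiplies each $Z(a,b)$ by a positive number. Denoting the average over $(a,b)$ by $\Ex$, we may therefore assume that
\[
  |\varphi|=|\psi|=1,\qquad\Ex\,\varphi\varphi^T=\Ex\,\psi\psi^T=I/R .
\]
It follows that $\Ex(\varphi^T\Gamma\psi)^2=\|\Gamma\|_F^2/R^2$ for every matrix $\Gamma$.

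We take $\Gamma=\sum_i\Gamma_{ii}$, so that $\tr Z=\varphi^T\Gamma\psi$. From $0<\tr Z\le\|\Gamma\|_F$ and $|Z_{ii'}|\le\tr Z$ we obtain
\[
  \Ex\tr Z\ge\frac{\Ex(\tr Z)^2}{\|\Gamma\|_F}=\frac{\|\Gamma\|_F}{R^2},
  \qquad\|\Gamma_{ii'}\|_F\le\|\Gamma\|_F .
\]
For $i\ne i'$, the $2^M\times2^M$ matrix with entries $y_iy_{i'}$ is a Kronecker product of at least $L$ copies of $(h_{ab})$, which has norm $\sqrt2$, and of $2\times2$ matrices of ones. Its norm is at most $2^{M-L/2}$. The Cauchy--Schwarz inequality then gives $|\Ex\,y_iy_{i'}Z_{ii'}|\le2^{-L/2}\|\Gamma\|_F$. Averaging \cref{eq:Z}, we find
\[
  \frac{\|\Gamma\|_F}{2R^2}\le\frac12\Ex\tr Z<-\sum_{i\ne i'}\Ex\,y_iy_{i'}Z_{ii'}
  \le4s^2\,2^{-L/2}\|\Gamma\|_F .
\]
Hence $2^{L/2}<8s^2R^2$, which is the required bound on $L$.
\end{proof}

\section{Arbitrary transmission matrices and incomplete factorizations}\label{sec:matrix}

Conditions that couple tangential modes have matrix-valued sweep multipliers, which can distinguish $\mathsf X$ from $\mathsf Y$. We now show that these matrices are still too small. We consider the five-point scheme with $m$ unknowns per grid line,
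\begin{equation}\label{eq:tri}
  -\mathbf u_{i-1}+(D-\operatorname{diag}\mathbf q_i)\mathbf u_i-\mathbf u_{i+1}=\mathbf f_i,
  \qquad D=\operatorname{tridiag}(-1,\,4-k^2h^2,\,-1),
\end{equation}
for $i=1,\dots,Jw$ and $\mathbf q_i\in[0,\epsilon]^m$. We keep $m$, $w$ and $kh$ fixed, and assume that $D$ has an eigenvalue in $(-2,2)$, i.e. that some mode propagates. The first and last block rows are modified by boundary conditions that make the system uniquely solvable.

Each subdomain owns $w$ lines, on which it satisfies \cref{eq:tri}, and has one extra line at each interface. Two neighbors thus share two lines, and a transmission operator is an arbitrary $m\times2m$ matrix acting on these. The algorithm, the space $\K_n$ and \Cref{def:range} carry over, and \Cref{lem:filter} holds with the Euclidean norm.

\begin{remark}
Let $w=1$, and let $D_j$ be the diagonal blocks in \cref{eq:tri}. Take the left operator $\mathbf u_{j-1}-(D_j-\tilde T_j)\mathbf u_j$ and the right operator $\mathbf u_{j+1}$. Then DOSM is the stationary iteration for the incomplete block LU factorization with pivots $\tilde T_j$, where $\tilde T_1=D_1$; see \cite[Section 7]{GZ}. Locally computed pivots, such as those given by moving PMLs of fixed width \cite{EYP}, are therefore included.
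\end{remark}

\begin{theorem}\label{thm:matrix}
Let $\epsilon>0$, and fix invariant transmission matrices of range $r$, given by a rule that does not depend on $J$. Then there are a periodic medium with $\mathbf q_i\in[0,\epsilon]^m$ and a constant $C_*$, both independent of $J$, with the following property. For all large $J$ there is a nonzero $\mathbf f$, supported on the first and the last line, such that
\[
  \min_{\mathbf v\in\K_n}\|\mathbf u-\mathbf v\|^2\ge\Big(1-\frac{C_*n}{J}\Big)\|\mathbf u\|^2
  \qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
We first choose a constant background $\kappa\in(0,\epsilon)$. Write the eigenvalues of $D-\kappa I$ in $(-2,2)$ as $2\cos\theta_l$ with $0<\theta_l<\pi$; for small $\kappa$ there is at least one. They are simple, and $d\theta_l/d\kappa=1/(2\sin\theta_l)$. Hence the analytic functions $\theta_l$ and $\theta_l\pm\theta_{l'}$, $l\ne l'$, are nowhere locally constant. Outside a countable set of $\kappa$ they are all irrational multiples of $\pi$. We fix such a small $\kappa$, absorb it into $D$, and measure $\mathbf q_i$ from this background.

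The transfer matrix of a line is
\[
  y(\mathbf q)=\begin{bmatrix}D-\operatorname{diag}\mathbf q&-I\\I&0\end{bmatrix}\in\Sp:=\Sp_{2m}(\C).
\]
By our choice of $\kappa$, every positive power of $y_0:=y(0)$ has a simple eigenvalue of modulus one. Below, closures and density refer to the Zariski topology.

{\it Step 1: long products of line matrices are dense in $\Sp$.} Let $Y_\ell$ be the closure of the set of products of $\ell$ matrices $y(\mathbf q)$, with $\mathbf q\in[0,\epsilon']^m$. It is irreducible and does not depend on $\epsilon'>0$. Its dimension is nondecreasing in $\ell$, and hence constant for large $\ell$. For such $\ell$ we have $Y_{\ell+i}=Y_\ell\,g$ for every product $g$ of $i$ line matrices. The closed subgroup $\{g:Y_\ell\,g=Y_\ell\}$ therefore contains $y_0^i\,y(\mathbf q)\,y_0^{-i-1}$ for all $i\ge0$.

We identify the Lie algebra of $\Sp$ with the symmetric square of $\C^{2m}$, so that $v^2$ generates the transvections in the direction $v$. Let $x_l=(e_l;0)$ and $z_l=y_0x_l=(De_l;e_l)$. These vectors form a symplectic basis. Taking $i=0,1,2$, we see that the Lie algebra of our subgroup contains
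\[
  x_l^2,\qquad z_l^2,\qquad (y_0z_l)^2=\Big(\sum_{l'}D_{l'l}z_{l'}-x_l\Big)^2 .
\]
Brackets of the first two give the elements $x_lz_l$, which span a Cartan subalgebra. The Lie algebra thus contains every root component of the third element, in particular $x_lz_{l\pm1}$. Together with $x_m^2$ and $z_m^2$, these are the root vectors of the simple roots and their negatives. The subgroup is therefore $\Sp$, and $Y_\ell=\Sp$.

{\it Step 2: the sweep multipliers miss the spectrum for some medium.} We consider slabs of $p_0$ subdomains, where $p_0$ is a multiple of $r$. They have background margins of $r+1$ subdomains, and arbitrary $\mathbf q_i\in[0,\epsilon']^m$ in between. By Step 1 we can fix $p_0$, independently of $\epsilon'$, such that their transfer matrices $g$ are dense in $\Sp$.

Taking the products in \cref{eq:mult} over a slab, we assign to it the triple
\[
  (g,t,t'^T)\in\Sp\times\C^{m\times m}\times\C^{m\times m}.
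\]
Because of the margins, the triple of a sequence of slabs is the componentwise product of their triples. Let $X_\ell$ be the closure of the set of triples of sequences of $\ell$ slabs, so that $X_\ell X_{\ell'}\subset X_{\ell+\ell'}$. Since
\[
  \dim X_1\ge\dim\Sp=2m^2+m>2m^2,
\]
there are a pair $\tau$ of $m\times m$ matrices and an irreducible closed set $F\subset\Sp$ of positive dimension with $F\times\{\tau\}\subset X_1$.

Suppose that $Z\times\{\tau_1\}\subset X_\ell$, where $Z\ne\Sp$ is irreducible and closed. For every slab matrix $g$, the set $X_{\ell+2}$ contains $\overline{ZgF}\times\{\tau_2\}$ for some pair $\tau_2$. We claim that $\dim\overline{ZgF}>\dim Z$ for some $g$. Otherwise $Zgf=\overline{ZgF}$ for all $f\in F$. The right stabilizer of $Z$ then contains $gff'^{-1}g^{-1}$ for all $f,f'\in F$ and a dense set of $g$, and hence for all $g\in\Sp$. We can choose $ff'^{-1}\ne\pm I$, and the conjugates of a noncentral element generate $\Sp$. This would give $Z=\Sp$, which proves the claim.

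Starting from $Z=F$, we conclude that $X_\ell$ contains a set $\Sp\times\{\tau_3\}$ for $\ell:=2(2m^2+m)$. The resultant of $\chi_g$ and $\chi_t\chi_{t'}$ is a polynomial that does not vanish identically on this set. It is thus nonzero for some actual sequence of $\ell$ slabs, whose matrix $g$ then shares no eigenvalue with $t$ or $t'$. We repeat this sequence periodically.

{\it Step 3: conclusion.} Since $p_0$ and $\ell$ do not depend on $\epsilon'$, we can take $\epsilon'<\epsilon-\kappa$ so small that $g$ is close to a fixed power of $y_0$. The spectrum of the real symplectic matrix $g$ is invariant under $\mu\mapsto1/\bar\mu$, so a simple eigenvalue on the unit circle stays there. Let $\mu$ be this eigenvalue, and let $\mathbf u$ be the corresponding solution of the homogeneous recurrence, with $S\mathbf u=\mu\mathbf u$. Its restriction to the $Jw$ lines solves the system with a right hand side supported on the first and the last line.

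Both $\mu$ and $1/\mu$ are eigenvalues of $g$, so $\chi_t(\mu)\ne0$ and $\chi_{t'}(1/\mu)\ne0$. Multiplying $\chi_t$ by a polynomial of degree at most one, we obtain $\chi$ with $\chi(\mu)=1$ and $\chi'(\mu)=0$. Then $|\chi(\mu e^{\I\theta})|\le e^{\beta\theta^2}$ for $|\theta|\le\pi$ and some integer $\beta>0$. Since $\cos(\theta/2)\le e^{-\theta^2/8}$, the polynomial
\[
  \Phi(z)=\chi(z)\Big(\frac{1+z/\mu}2\Big)^{8\beta}
\]
satisfies the assumptions of \Cref{lem:filter}. We construct $\Psi$ in the same way. The set $\mathcal J_n$ omits $O(n)$ periods, and $\mathbf u$ has the same nonzero norm on each period, which proves the theorem.
\end{proof}

\section{Conclusions}

Convergence in one double sweep relies on transmission conditions that know the distant medium. For one mode in a layered medium and separable invariant conditions, we have found the cost of knowing only $r$ neighbors: the optimal number of double sweeps is of order $1+\min\{J/r,V/\xi\}$. In the worst case, no such rule improves by more than a constant factor on the better of a restarted DtN recursion and a plain impedance condition. Growth of the iteration numbers persists when either invariance or separability is given up.

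Our bounds do not apply to coarse spaces, or to conditions built by a global recursion. We have not determined whether the exponent $1/3$ that follows from \Cref{thm:general} is optimal, nor how $C_*$ in \Cref{thm:matrix} depends on $m$ and on the rule. For sources that excite many modes at once, the optimal iteration number may be larger than for a single mode.

\end{document}
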